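\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\dd{\,\mathrm{d}}
\def\HH{\mathrm{H}}
\def\Vor{\mathrm{Vor}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the expected size of convex hulls and Voronoi diagrams\\ of samples with rotational symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ independent points in $\R^d$ whose distributions are invariant under all orthogonal maps that fix a given $k$-dimensional subspace pointwise, where $k\le d-2$. With no further assumption, we prove that the expected number of faces of their convex hull is at most $C_dN^{1+\lfloor k/2\rfloor}$, and that this exponent is attained. It follows that in each fixed dimension the Voronoi diagram of every spherically symmetric sample has linear expected size. We also determine all closed subgroups of $O(d)$ that force linear expected size, for convex hulls when $d\ge4$ and for Voronoi diagrams when $d\ge3$. Finally, for spherically symmetric distributions with no atom at the origin and $N>d$, the expected numbers of facets and of vertices agree up to an explicit factor depending only on $d$.
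\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_N$ be independent random points in $\R^d$, and let $\HH_N$ be their convex hull. We write $V_N$, $F_N$ and $S_N$ for the numbers of its vertices, of its facets and of all its non-empty faces. The upper bound theorem \cite{mcmullen} gives $S_N=O(N^{\lfloor d/2\rfloor})$. Randomness alone does not improve this, since an i.i.d.\ sample from the moment curve attains it. We ask how far symmetry improves it when nothing is assumed about densities or tails.

There are two reasons to ask. The first is the probability $p_{N,d}=P(X_{N+1}\notin\HH_N)$, which equals $\E[V_{N+1}]/(N+1)$ for an i.i.d.\ sample without atoms \cite{efron}. Zhao, Tong and Huang \cite{zth} bound it from above through $\E[F_N]$, and they leave open how $\E[F_N]$ and $\E[V_N]$ are related for a general spherically symmetric distribution. The second is the average cost of geometric algorithms. The Voronoi diagram of the sample is read off from the convex hull of the points $(X_i,|X_i|^2)\in\R^{d+1}$. This lifting destroys spherical symmetry and leaves only the rotations about an axis, so results on spherically symmetric hulls do not apply to it.

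The order of $\E[F_N]$ for spherically symmetric distributions with polynomial, exponential or truncated tails was found by Carnal \cite{carnal} in the plane and by Dwyer \cite{dwyerhull} in higher dimensions. The constants, and an exact formula for an arbitrary radial distribution, are in \cite{zth}. For Voronoi diagrams, Dwyer \cite{dwyervor} proved that a uniform sample from a ball has linear expected size in every dimension. To our knowledge, this was not known for arbitrary spherically symmetric distributions in any dimension $d\ge3$.

Our main result is an upper bound theorem for samples that are symmetric about a $k$-dimensional axis, $k\le d-2$:
\[
\E[S_N]\le C_d\,N^{1+\lfloor k/2\rfloor}.
\]
The exponent is optimal and does not involve $d$. In effect, the $d-k$ symmetric coordinates count as two. In Section~\ref{sec:formula} we bound $\E[F_N]$ by an integral and compare that integral with a number of low-dimensional faces. In Section~\ref{sec:three} we relate facets to vertices in the spherical case, state the main result, and find all symmetry groups that force linear size. Section~\ref{sec:voronoi} treats Voronoi diagrams. The proofs are in the appendices.

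We use the following notation. For $0\le k\le d-2$ put
\[
n=d-k,\qquad m=n-1,\qquad q=k+1,\qquad s=1+\lfloor k/2\rfloor ,
\]
so that $d=m+q$ and $s=\lfloor(q+1)/2\rfloor\le q$. Points of $\R^d$ are written as $(y,w)\in\R^n\times\R^k$. A measure is \emph{$k$-axial} if it is invariant under $(y,w)\mapsto(Oy,w)$ for all $O\in O(n)$. Thus $0$-axial means spherically symmetric. A measure is \emph{non-degenerate} if every affine hyperplane has mass zero. The number of $j$-dimensional faces of a polytope is $f_j$, and $\omega_m$ is the volume of the unit ball of $\R^m$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\section{Related work}

For the uniform distribution on the sphere, Buchta, M\"uller and Tichy \cite{bmt} found the limit of $\E[F_N]/N$, and Bonnet and O'Reilly \cite{bo} allowed the dimension to grow. B\'ar\'any and Steiger \cite{bs} bounded the expected number of $j$-sets of spherically symmetric samples. Pafis \cite{pafis} compares face numbers with the measure of the wet part, for log-concave distributions among others. He shows that a doubling condition on the wet part does not by itself control the faces when $d\ge4$.

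Linear bounds for random Voronoi diagrams are known for particular distributions, such as uniform points in a cube (see \cite{hh}) or on the surface of a three-dimensional convex polytope \cite{gn}. They fail for others. Uniform points on a cylinder give order $N\log N$ \cite{deg}, and for each $N$ there is a smooth surface in $\R^3$ that gives nearly quadratic size \cite{erickson}.

Our proofs borrow three ideas. Charging each facet to a face of lower dimension is Seidel's proof of the asymptotic upper bound theorem \cite{seidel}. Passing from facets to lower faces through angles is the method of \cite{as,ktz}, where the angles can be computed exactly. Passing to a smaller sample in order to absorb polynomial factors is due to Clarkson and Shor \cite{cs}. The new step is a lower bound on the angles that holds for every axial distribution after averaging over hyperplanes.

\section{Integration formula}\label{sec:formula}

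The formula of \cite{zth} expresses $\E[F_N]$ through two functions. One is the tail $G$ of a one-dimensional marginal, and the other is the tail $K$ of the norm of a planar marginal. We first extend both to the axial setting.

Let $\mu$ be a finite non-degenerate $k$-axial measure of total mass $L$. To a point $(y,w)$ with $y\ne0$ we attach
\[
U=y/|y|\in\Sp^{n-1},\qquad a=(1,w)/|y|\in\R^q .
\]
In these coordinates $\mu$ is the product of the uniform distribution on $\Sp^{n-1}$ and a measure $\alpha$ on $\R^q$ that vanishes on linear hyperplanes. A pair $(u,\ell)\in\Sp^{n-1}\times\R^q$ describes the half-space $\ip uy\le\ip\ell{(1,w)}$, that is,
\begin{equation}\label{eq:halfspace}
\ip uU\le\ip\ell a .
\end{equation}
For almost every $d$ points the vectors $a_i$ span $\R^q$, so both half-spaces bounded by the hyperplane through these points have this form.

The variable $\ip uU$ has density $\phi(t)=\phi(0)(1-t^2)^{(n-3)/2}\one\{|t|<1\}$ and tail $\kappa(t)=\int_t^\infty\phi$. For a given $\ell$ we abbreviate $t=\ip\ell a$ and $\sigma=\sqrt{1-t^2}$, and we set $\nu_\ell(\mathrm da)=\phi(t)\,\alpha(\mathrm da)$. Define
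\begin{equation}\label{eq:GKO}
G(\ell)=\int\kappa(t)\dd\alpha,\qquad
K(\ell)=\int\sigma\dd\nu_\ell,\qquad
\Omega(\ell)=\int|\det(a_1,\dots,a_q)|\dd\nu_\ell^{\,q}.
\end{equation}
Here $G(\ell)$ is the mass outside the half-space \eqref{eq:halfspace}. When $k=0$ and $\ell>0$, the functions $G$ and $K$ are constant multiples of those in \cite{zth}. The function $\Omega$ records how the mass is spread along the axis.

\begin{theorem}\label{thm:integral}
Let $n\ge3$, let $\mu$ be a finite non-degenerate $k$-axial measure of mass $L\ge4(d+1)$, and put
\[
\mathcal I(\mu)=\int_{\R^q}\Omega(\ell)\,K(\ell)^m\,e^{-G(\ell)}\dd\ell .
\]
\begin{enumerate}
\item[(i)] If $X_1,\dots,X_N$ are independent and have $k$-axial distributions with sum $\mu$, then $\E[F_N]\le C\,\mathcal I(\mu)$.
\item[(ii)] If $\HH'$ is the convex hull of $\lfloor L/4\rfloor$ i.i.d.\ points with distribution $\mu/L$, then $\mathcal I(\mu)\le C\,\E[f_{s-1}(\HH')]$.
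\end{enumerate}
\end{theorem}

Part (ii) is the substantial one. A direct estimate of $\mathcal I(\mu)$ by H\"older's inequality gives only the order $L^{1+\lceil k/2\rceil}$. This loses a factor $L$ for odd $k$, and $k=1$ is the case needed for Voronoi diagrams. We show instead that a facet has, on average, an angle bounded away from zero at one of its $(s-1)$-faces. The proof is in Appendix~\ref{app:integral}.

\section{Three kinds of symmetry}\label{sec:three}

\subsection{Spherical symmetry}

Under full symmetry, facets and vertices can be compared at the same sample size and with an explicit constant.

\begin{theorem}\label{thm:spherical}
Let $N>d\ge2$, and let $X_1,\dots,X_N$ be independent and spherically symmetric, with $P(X_i=0)=0$. Then
\[
\E[V_N]\le\E[F_N]\le c_d\,\E[V_N],\qquad c_d=2\bigl(8\pi(d-1)\bigr)^{(d-1)/2}.
\]
\end{theorem}

For i.i.d.\ samples this gives
\[
\frac{\E[F_{N+1}]}{c_d\,(N+1)}\le p_{N,d}\le\frac{\E[F_{N+1}]}{N+1}.
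\]
Hence in a fixed dimension the facet formula of \cite{zth} determines the order of $p_{N,d}$ from below as well as from above, however irregular the tail is. For uniform points on the sphere, $\E[F_N]/\E[V_N]$ tends to a limit of size $(2\pi d)^{d/2}d^{O(1)}$; see \cite{bmt} and \cite[Section~5.1]{bo}. So $c_d$ is optimal up to a factor $2^dd^{O(1)}$.

\subsection{Symmetry about an axis}

\begin{theorem}\label{thm:main}
Let $0\le k\le d-2$, and let $X_1,\dots,X_N$ be independent points in $\R^d$ with arbitrary $k$-axial distributions. Then
\begin{equation}\label{eq:main}
\E[S_N]\le C\,N^{1+\lfloor k/2\rfloor}.
\end{equation}
If the points are i.i.d.\ with a non-degenerate distribution and $N\ge4(d+1)$, then also
\begin{equation}\label{eq:sensitive}
\E[F_N]\le C\,\E\bigl[f_{\lfloor k/2\rfloor}(\HH_{\lfloor N/4\rfloor})\bigr].
\end{equation}
\end{theorem}

In \eqref{eq:main} the distributions may differ from point to point and may depend on $N$. One may therefore take any $N$ points and rotate each of them about the axis, independently and uniformly. The theorem also covers an arbitrary $k$-dimensional signal with independent spherically symmetric noise. After a translation, it covers every mixture of $k+1$ spherically symmetric clusters with arbitrary centres.

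Exact symmetry is not essential. If the distribution of $X_i$ lies between $\mu_i$ and $B\mu_i$ for some $k$-axial measure $\mu_i$, then \eqref{eq:main} holds with $CB^d$ in place of $C$. For $1\le k\le d-3$ we do not know whether $\lfloor N/4\rfloor$ can be replaced by $N$ in \eqref{eq:sensitive}.

\begin{example}\label{ex:hull}
The exponent in \eqref{eq:main} is attained by a single distribution. Let $w(z)=(z,z^2,\dots,z^k)$. With probability $\frac12$ take $(U,0)$ with $U$ uniform on $\Sp^{n-1}$, and otherwise take $(0,w(z))$ with $z$ uniform on $(0,1)$.

Choose one sample point $(U_0,0)$ of the first kind and $j=\lfloor k/2\rfloor$ sample points of the second kind, with parameters $z_1,\dots,z_j$. There is an affine function $p$ on $\R^k$ with $p(w(z))=\prod_i(z-z_i)^2$, and $p(0)>0$. The affine function $p(w)-p(0)\ip{U_0}y$ is non-negative on the sample and vanishes exactly at the chosen points. Every such choice therefore spans a face, and $\E[S_N]\ge cN^{1+j}$.
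\end{example}

\subsection{Arbitrary compact groups}

By Theorem~\ref{thm:main}, symmetry about a point or a line forces linear size. In dimension at least four, no other symmetry does.

\begin{theorem}\label{thm:groups}
Let $d\ge4$, and let $\Gamma$ be a closed subgroup of $O(d)$ with identity component $\Gamma^0$.
\begin{enumerate}
\item[(i)] If the unit sphere of $\R^d$, or of some linear hyperplane, is an orbit of $\Gamma^0$, then $\E[S_N]\le CN$ for i.i.d.\ samples from every $\Gamma$-invariant distribution.
\item[(ii)] Otherwise there is a $\Gamma$-invariant distribution whose i.i.d.\ samples satisfy $\E[f_1(\HH_N)]/N\to\infty$.
\end{enumerate}
\end{theorem}

We do not determine the optimal exponent for a general group in case (ii).

\section{Complexity of Voronoi diagrams}\label{sec:voronoi}

Let $\Vor_N$ be the number of faces, of all dimensions, of the Voronoi diagram of $X_1,\dots,X_N$. Equivalently, $\Vor_N$ is the number of different sets that occur as the set of sample points nearest to some point of $\R^d$. It is also the size of the Delaunay complex.

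\begin{theorem}\label{thm:voronoi}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0\le k\le d-2$, and let $X_1,\dots,X_N$ be independent with arbitrary $k$-axial distributions. Then $\E[\Vor_N]\le CN^{1+\lceil k/2\rceil}$. In particular, $\E[\Vor_N]\le CN$ for every spherically symmetric sample.
\item[(ii)] Let $d\ge3$, and let $\Gamma$ be a closed subgroup of $O(d)$. If $\Gamma$ is transitive on $\Sp^{d-1}$, then $\E[\Vor_N]\le CN$ for i.i.d.\ samples from every $\Gamma$-invariant distribution. Otherwise $\E[\Vor_N]/N\to\infty$ for some $\Gamma$-invariant distribution.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:voronoi}
The exponent in (i) is attained by the distribution of Example~\ref{ex:hull}. This is clear for $k=0$, so let $k\ge1$ and $j=\lceil k/2\rceil$. Choose sample points $(U_0,0)$ and $(0,w(z_1)),\dots,(0,w(z_j))$.

By Hermite interpolation there is an affine function $p$ such that $Q(z)=|w(z)|^2-p(w(z))$ has a double root at each $z_i$, and such that $Q(0)=0$ if $k$ is even. The coefficients of $Q$ in degrees above $k$ are non-negative. By Descartes' rule of signs, $Q$ has at most $2j$ positive roots, counted with multiplicity. Hence $Q(z)>0$ for all other $z>0$, and $Q(0)\ge0$. The function
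\[
|y|^2+|w|^2-p(w)-(1+Q(0))\ip{U_0}y
\]
is non-negative on the sample and vanishes exactly at the chosen points. It differs by a constant from the squared distance to some point of $\R^d$. So $\E[\Vor_N]\ge cN^{1+j}$.
\end{example}

Table~\ref{tab:orders} compares these orders with the classical worst case.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
symmetry & convex hull & Voronoi diagram\\
\hline
spherical & $N$ & $N$\\
about a line, $d\ge3$ & $N$ & $N^2$\\
about a $k$-dimensional axis, $d\ge k+2$ & $N^{1+\lfloor k/2\rfloor}$ & $N^{1+\lceil k/2\rceil}$\\
none & $N^{\lfloor d/2\rfloor}$ & $N^{\lceil d/2\rceil}$\\
\hline
\end{tabular}
\caption{Largest possible order of the expected size, for fixed $d\ge2$ and $N\to\infty$}
\label{tab:orders}
\end{table}

These bounds also control running times. The randomized incremental algorithm builds the hull of $N$ points in general position in expected time $O(\sum_{r\le N}Nr^{-2}\bar F_r)$, where $\bar F_r$ is the mean number of facets for a random subset of size $r$ \cite{cs,cms}. Apply it to the lifted points. For an i.i.d.\ sample from any spherically symmetric density, it then builds the Delaunay triangulation in expected time $O(N\log N)$, with a constant depending only on $d$. It needs no knowledge of the density or of its centre.

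\appendix

\section{Proof of Theorem \ref{thm:integral}}\label{app:integral}

For vectors $a_i\in\R^q$ we write $t_i=\ip\ell{a_i}$ and $\sigma_i=\sqrt{1-t_i^2}$. Given $u$, let $\xi_1,\dots,\xi_d$ be independent and uniform on the unit sphere of the $m$-dimensional space $u^\perp$, and let $\E_\xi$ denote expectation over them. Put
\[
\Delta=\bigl|\det\bigl((\sigma_1\xi_1,a_1),\dots,(\sigma_d\xi_d,a_d)\bigr)\bigr|,
\]
where the determinant is taken in $u^\perp\times\R^q$. Lemmas~\ref{lem:coarea}--\ref{lem:basis} hold for all $n\ge2$. The first is a version of the Blaschke--Petkantschin formula.

\begin{lemma}\label{lem:coarea}
Fix non-zero vectors $a_1,\dots,a_d$ that span $\R^q$, and let $U_1,\dots,U_d$ be independent and uniform on $\Sp^{n-1}$. For measurable $\Psi=\Psi(u,\ell,U_1,\dots,U_d)\ge0$,
\[
\E\sum_{(u,\ell)}\Psi=\int_{\Sp^{n-1}}\int_{\R^q}\E_\xi[\Delta\Psi]\prod_{i=1}^d\phi(t_i)\dd\ell\dd u .
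\]
The sum is over the solutions of $\ip u{U_i}=\ip\ell{a_i}$, $1\le i\le d$. On the right, $U_i=t_iu+\sigma_i\xi_i$ and $\mathrm du$ is surface measure.
\end{lemma}

\begin{proof}
Consider the zero set of the map $(u,\ell,U_1,\dots,U_d)\mapsto(\ip u{U_i}-\ip\ell{a_i})_{i\le d}$. The part of it where some $U_i=\pm u$ has dimension at most $m+(q-1)+(d-1)(m-1)<dm$, so it projects to a null set of $(\Sp^{n-1})^d$.

On the remaining part, the derivative in $(U_1,\dots,U_d)$ is onto, with normal Jacobian $\prod_i\sigma_i$, and the Jacobian in $(u,\ell)$ is $\Delta$. Apply the coarea formula to the two projections of this manifold. It turns the left side into the integral over $(u,\ell)$ of the fibre integral of $\Psi\Delta/\prod_i(\sigma_i|\Sp^{n-1}|)$. The fibre is a product of spheres of radii $\sigma_i$, and $|\Sp^{n-2}|\sigma_i^{n-3}/|\Sp^{n-1}|=\phi(t_i)$.
\end{proof}

Let $I$ index $d$ points on the boundary of the half-space $(u,\ell)$. For $\tau\subset I$ with $|\tau|=s$ define
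\[
\mathcal C(\tau,I)=\Bigl\{\sum_{i\in I}\lambda_iU_i:\ \sum_{i\in I}\lambda_ia_i=0,\ \ \lambda_i>0\text{ for }i\in I\setminus\tau\Bigr\}.
\]
This cone lies in $u^\perp$, because $\ip u{U_i}=\ip\ell{a_i}$ for $i\in I$. Let $\gamma(\tau,I)$ be the fraction of the unit ball of $u^\perp$ that it covers, and let $A(I)=\sum_\tau\gamma(\tau,I)$.

\begin{lemma}\label{lem:angles}
Let $P$ be the convex hull of more than $d$ points in general position, none of them on the axis. If all facets of $P$ have the form \eqref{eq:halfspace}, then
\[
\sum_{I\text{ facet}}A(I)\le2f_{s-1}(P).
\]
\end{lemma}

\begin{proof}
Let $I\ne I'$ be facets containing $\tau$, with parameters $(u,\ell)$ and $(u',\ell')$. For $g=\sum_i\lambda_iU_i\in\mathcal C(\tau,I)$ we have
\[
\ip g{u'}=\sum_{i\in I\setminus\tau}\lambda_i\bigl(\ip{u'}{U_i}-\ip{\ell'}{a_i}\bigr)<0,
\]
since no term is positive and the terms with $i\notin I'$ are negative. In the same way $\ip{g'}u<0$ for $g'\in\mathcal C(\tau,I')$. If $g+bu=g'+b'u'$ with $b,b'>0$, then
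\[
|bu-b'u'|^2=\ip{bu-b'u'}{g'-g}=b\ip u{g'}+b'\ip{u'}g<0,
\]
which is impossible. So, for fixed $\tau$, the cones $\mathcal C(\tau,I)+(0,\infty)u$ are disjoint. Each covers the fraction $\gamma(\tau,I)/2$ of the unit ball of $\R^n$. Hence $\sum_{I\supset\tau}\gamma(\tau,I)\le2$, and we sum over the $(s-1)$-faces $\tau$.
\end{proof}

We now bound the angles from below. Let $I=\{1,\dots,d\}$ and $J=\{1,\dots,q\}$, and suppose that $D=|\det(a_1,\dots,a_q)|>0$. For any further vector $a_j$ write
\[
a_j=\sum_{i\in J}\beta_{ij}a_i,\qquad \hat\sigma_j=\sigma_j+\sum_{i\in J}|\beta_{ij}|\sigma_i .
\]

\begin{lemma}\label{lem:basis}
We have
\begin{equation}\label{eq:second}
\E_\xi[\Delta^2]\ge\frac{m!}{m^m}\,D^2\prod_{j>q}\sigma_j^2 .
\end{equation}
If $\tau\subset J$, $|\tau|=s$, and $\beta_{ij}<0$ for all $i\in J\setminus\tau$ and all $j>q$, then
\begin{equation}\label{eq:gamma}
\gamma(\tau,I)\ge\frac{\Delta}{m!\,\omega_m\,D\prod_{j>q}\hat\sigma_j}.
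\end{equation}
\end{lemma}

\begin{proof}
Since $t_j=\sum_i\beta_{ij}t_i$, the $m$ vectors
\[
g_j=U_j-\sum_{i\in J}\beta_{ij}U_i=\sigma_j\xi_j-\sum_{i\in J}\beta_{ij}\sigma_i\xi_i,\qquad j>q,
\]
lie in $u^\perp$ and satisfy $|g_j|\le\hat\sigma_j$. Column operations give $\Delta=D\,|\det(g_j)_{j>q}|$.

Expand $\det(g_j)$ by multilinearity. The term $\det(\sigma_j\xi_j)_{j>q}$ is odd in every $\xi_j$ with $j>q$, while each other term omits one of these vectors. So this term is orthogonal in $L^2$ to the rest. Its second moment is $m!\,m^{-m}\prod_{j>q}\sigma_j^2$, which proves \eqref{eq:second}.

Under the sign condition, every combination of the $g_j$ with positive coefficients belongs to $\mathcal C(\tau,I)$. If $\Delta>0$, the cone therefore contains the interior of the simplex with vertices $0$ and $g_j/|g_j|$. This simplex lies in the unit ball and has volume $|\det(g_j)|/(m!\prod_j|g_j|)$, which proves \eqref{eq:gamma}.
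\end{proof}

From now on $n\ge3$ and $\mu$ is as in Theorem~\ref{thm:integral}. The linear substitution $\ell\mapsto(t_1,\dots,t_q)$ in \eqref{eq:GKO} gives
\begin{equation}\label{eq:finite}
\int_{\R^q}\Omega(\ell)\dd\ell=L^q ,
\end{equation}
so $\Omega$ is finite almost everywhere. If $\nu_\ell\ne0$, then $\Omega(\ell)$ and $K(\ell)$ are positive. Integrands containing the factor $\Omega$ are taken to be zero where $\nu_\ell=0$.

For $q+1$ vectors $a_0,\dots,a_q$ in general position, let $D_i=|\det(a_j)_{j\ne i}|$. By Cramer's rule the indices split into two \emph{sides} $I_+$ and $I_-$ such that
\begin{equation}\label{eq:circuit}
\sum_{i\in I_+}D_ia_i=\sum_{i\in I_-}D_ia_i .
\end{equation}
Since $D_i$ does not involve $a_i$, every bounded measurable function $h$ satisfies
\begin{equation}\label{eq:split}
\int\sum_{i=0}^qD_ih(a_i)\dd\nu_\ell^{\,q+1}=(q+1)\,\Omega(\ell)\int h\dd\nu_\ell .
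\end{equation}
Define $R(\ell)$ by
\begin{equation}\label{eq:R}
(q+1)\,\Omega(\ell)R(\ell)=\int\min\Bigl(\sum_{i\in I_+}D_i\sigma_i,\ \sum_{i\in I_-}D_i\sigma_i\Bigr)\dd\nu_\ell^{\,q+1}.
\end{equation}
With the sum of the two sides in place of the minimum, this formula would define $K$. The functions $\Omega$, $K$ and $R$ are even in $\ell$.

\begin{lemma}\label{lem:balanced}
Whenever $0<\Omega(\ell)<\infty$,
\[
\int\E_\xi[\Delta A(I)]\dd\nu_\ell^{\,d}\ge c\,\Omega\,(R^2/K)^m .
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_\ell$. Under the sign condition of Lemma~\ref{lem:basis}, inequalities \eqref{eq:second} and \eqref{eq:gamma} give $\E_\xi[\Delta\gamma(\tau,I)]\ge cD\prod_{j>q}\sigma_j^2/\hat\sigma_j$. Both the condition and the bound factor over $j>q$. So the integral in the lemma is at least
\[
c\int D\sum_{\tau\subset J,\ |\tau|=s}Y_\tau^m\dd\nu^q,\qquad
Y_\tau=\int\one\{\beta_{i0}<0\text{ for all }i\in J\setminus\tau\}\,\frac{\sigma_0^2}{\hat\sigma_0}\,\nu(\mathrm da_0).
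\]
We use $\sum_\tau Y_\tau^m\ge c(\sum_\tau Y_\tau)^m$, and then Jensen's inequality for the probability measure $D\dd\nu^q/\Omega$. This gives the lower bound $c\,\Omega\,(\Xi/\Omega)^m$, where $\Xi=\int D\sum_\tau Y_\tau\dd\nu^q$.

In the notation of \eqref{eq:circuit}, $D=D_0$ and $|\beta_{i0}|=D_i/D_0$. Moreover, $\beta_{i0}>0$ exactly when $i$ and $0$ are on opposite sides. Call a side \emph{large} if it has at least $(q+1)/2$ elements. If $0$ is on a large side, the opposite side has at most $s$ elements and so is contained in some $\tau$. Therefore
\[
\Xi\ge\int\one\{0\text{ is on a large side}\}\,\frac{(D_0\sigma_0)^2}{\sum_{i=0}^qD_i\sigma_i}\dd\nu^{q+1}.
\]
By symmetry we may average over which index plays the role of $0$. At least one side is large. If $Z$ denotes the minimum in \eqref{eq:R}, the Cauchy--Schwarz inequality, used twice, gives
\[
\Xi\ge\frac1{(q+1)^2}\int\frac{Z^2}{\sum_iD_i\sigma_i}\dd\nu^{q+1}
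\ge\frac{\bigl(\int Z\dd\nu^{q+1}\bigr)^2}{(q+1)^2\int\sum_iD_i\sigma_i\dd\nu^{q+1}}
=\frac{\Omega R^2}{(q+1)K}.\qedhere
\]
\end{proof}

For an individual $\ell$, the quantity $R$ may be much smaller than $K$. We deal with this by moving $\ell$ along its ray. Fix a unit vector $\theta\in\R^q$ and put
\[
\psi(\rho)=\int|\ip\theta a|\dd\nu_{\rho\theta},\qquad\rho>0 .
\]
Because $n\ge3$, the density $\phi(t)$ is non-increasing in $|t|$. Hence $\nu_{\rho\theta}$, $\psi(\rho)$ and $\Omega(\rho\theta)$ are non-increasing in $\rho$. We have $\int_0^\infty\psi=L/2$. By \eqref{eq:finite} and monotonicity, for almost every $\theta$ the function $\Omega(\rho\theta)$ is finite for all $\rho>0$, and we consider only such $\theta$.

\begin{lemma}\label{lem:monotone}
The ratio $\Omega(\rho\theta)/\psi(\rho)$ is non-increasing on $\{\rho:\psi(\rho)>0\}$.
\end{lemma}

\begin{proof}
Let $\rho'<\rho$, and mark the quantities at $\rho'$ by primes, so that $\nu'\ge\nu$. By Cramer's rule,
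\[
|\ip\theta a|\,|\det(a_1,\dots,a_q)|\le\sum_{i=1}^q|\ip\theta{a_i}|\,|\det(a_1,\dots,a_{i-1},a,a_{i+1},\dots,a_q)| .
\]
Integrate $a_1,\dots,a_q$ against $\nu$ and $a$ against $\nu'-\nu$. This gives
\[
(\psi'-\psi)\,\Omega\le q\,\psi\int|\det(a,a_2,\dots,a_q)|\,(\nu'-\nu)(\mathrm da)\dd\nu^{q-1}\le\psi\,(\Omega'-\Omega).
\]
For the last step, expand $\Omega'$ using $\nu'=\nu+(\nu'-\nu)$. Thus $\psi'\Omega\le\psi\Omega'$.
\end{proof}

\begin{lemma}\label{lem:slide}
We have $\displaystyle\mathcal I(\mu)\le C\int_{\R^q}\Omega\,\bigl(1+(R^2/K)^m\bigr)e^{-G/2}\dd\ell$.
\end{lemma}

\begin{proof}
Put $T(\ell)=\int|t|\dd\nu_\ell$ and $p=m/2\ge1$. Fix $\epsilon\in(0,1)$, depending only on $d$, such that $(1-\epsilon)^{q-1+p}e^{-\epsilon}\ge9/10$.

\emph{Step 1: replacing $K$ by $T$.} For $|t|<1$ we have $\kappa(t)\ge\int_t^1v\phi(v)\dd v=\sigma^2\phi(t)/m$. Hence $\int\sigma^2\dd\nu_\ell\le mG$. Since $1=\sigma^2+t^2$, the mass of $\nu_\ell$ is at most $mG+T$. By the Cauchy--Schwarz inequality,
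\begin{equation}\label{eq:KT}
K^2\le mG\,(mG+T).
\end{equation}
So $K^me^{-G}\le C(1+T^p)e^{-3G/4}$, and it suffices to bound
\[
\mathcal J=\int\Omega\,T^pe^{-3G/4}\dd\ell .
\]
This integral is finite, by \eqref{eq:finite} and $T\le\phi(0)L$.

\emph{Step 2: regular points.} Call $\ell$ \emph{regular} if $T>0$ and
\[
\int|t|\,\one\{|t|\ge t_*\}\dd\nu_\ell\le\frac T4,\qquad\text{where }t_*=\frac T{T+\epsilon}.
\]
If $|t|<t_*$, then $\sigma\ge|t|\sqrt{\epsilon/T}$. So for all $|t|<1$,
\[
\sigma\ge\sqrt{\epsilon/T}\,\bigl(t-|t|\one\{|t|\ge t_*\}\bigr).
\]
Taking the inner product of \eqref{eq:circuit} with $\ell$ shows that each side carries exactly half of $\sum_iD_it_i$. The minimum in \eqref{eq:R} is therefore at least
\[
\sqrt{\epsilon/T}\,\sum_{i=0}^qD_i\bigl(\tfrac12t_i-|t_i|\one\{|t_i|\ge t_*\}\bigr).
\]
Since $\kappa(t)\ge\frac12$ for $t<0$, we have $\int_{t<0}|t|\dd\nu_\ell\le2\phi(0)G$, and so $\frac12\int t\dd\nu_\ell\ge T/2-2\phi(0)G$. For regular $\ell$, identity \eqref{eq:split} now gives
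\[
R\ge\sqrt{\epsilon/T}\,\bigl(T/4-2\phi(0)G\bigr).
\]
If $T\ge16\phi(0)G$, then $R^2\ge cT$, and $K^2\le CGT$ by \eqref{eq:KT}. In that case $T\le CG\,(R^2/K)^2$. Otherwise $T\le CG$. In both cases
\begin{equation}\label{eq:regular}
T^pe^{-3G/4}\le C\bigl(1+(R^2/K)^m\bigr)e^{-G/2}\qquad\text{for regular }\ell .
\end{equation}

\emph{Step 3: reduction to regular points.} Use polar coordinates $\ell=\rho\theta$, with $\theta=\pm1$ if $q=1$. Then $T=\rho\psi(\rho)$, and the ray through $\theta$ contributes $\int h(\rho)\psi(\rho)\dd\rho$ to $\mathcal J$, where
\[
h(\rho)=\rho^{q-1+p}\,\frac{\Omega(\rho\theta)}{\psi(\rho)}\,\psi(\rho)^p\,e^{-3G(\rho\theta)/4}.
\]
For each $\rho$ with $T(\rho\theta)\ge1$, define $\rho'<\rho$ by $\int_{\rho'}^\rho\psi=\epsilon$. Since $\psi$ is non-increasing, $\rho'$ exists and $\rho'\ge(1-\epsilon)\rho$. In the coordinate $\int_\rho^\infty\psi$ the map $\rho\mapsto\rho'$ is a translation. It is thus injective and preserves the measure $\psi(\rho)\dd\rho$. Also $|\frac{\mathrm d}{\mathrm d\rho}G(\rho\theta)|\le\psi(\rho)$, so $G(\rho'\theta)\le G(\rho\theta)+\epsilon$. Lemma~\ref{lem:monotone}, the choice of $\epsilon$ and $p\ge1$ give
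\[
h(\rho')\ge\frac9{10}\,\frac{\psi(\rho')}{\psi(\rho)}\,h(\rho).
\]

If $\psi(\rho')\ge\frac43\psi(\rho)$, then $h(\rho)\le\frac56h(\rho')$.

If $\psi(\rho')<\frac43\psi(\rho)$, we still have $h(\rho)\le\frac{10}9h(\rho')$, and we claim that $\rho'\theta$ is regular. Put $T'=\rho'\psi(\rho')$. From $\epsilon\le(\rho-\rho')\psi(\rho')$ we get $\rho'/\rho\le T'/(T'+\epsilon)$. So every $a$ with $\rho'|\ip\theta a|\ge T'/(T'+\epsilon)$ satisfies $\rho|\ip\theta a|\ge1$, and the set of these $a$ is null for $\nu_{\rho\theta}$. Its contribution to $T'$ is therefore at most $\rho'(\psi(\rho')-\psi(\rho))\le T'/4$, as claimed.

Integrating over $\rho$ and $\theta$, we obtain
\[
\mathcal J\le\int_{\{T<1\}}\Omega\,e^{-3G/4}\dd\ell+\frac56\,\mathcal J+\frac{10}9\int_{\{\ell\text{ regular}\}}\Omega\,T^pe^{-3G/4}\dd\ell .
\]
As $\mathcal J$ is finite, the lemma follows from \eqref{eq:regular}.
\end{proof}

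We need one standard fact. For a simplicial polytope of dimension $j$ with $\lfloor j/2\rfloor\le s\le j$,
\begin{equation}\label{eq:DS}
f_{j-1}\le2\sum_{0\le i\le j/2}f_{i-1}\le2^{s+1}f_{s-1},\qquad\text{where }f_{-1}=1 .
\end{equation}
The first inequality is Seidel's \cite{seidel}. It also follows from the relations $f_{j-1}=\sum_ih_i$, $h_i=h_{j-i}$ and $h_i\le f_{i-1}$ for the $h$-vector. The second holds because every face with at most $s$ vertices lies in a face with exactly $s$ vertices.

\begin{proof}[Proof of Theorem \ref{thm:integral}]
(i) Let $G_j(\ell)$ be the probability that $X_j$ violates \eqref{eq:halfspace}, so that $\sum_jG_j=G$. Given the points indexed by a $d$-set $I$, a half-space through them contains the other points with probability $\prod_{j\notin I}(1-G_j)\le e^{d-G}$. Sum over $I$ and apply Lemma~\ref{lem:coarea}:
\[
\E[F_N]\le e^d\int\sum_{(u,\ell)}e^{-G(\ell)}\dd\mu^d=C\int_{\R^q}e^{-G(\ell)}\int\E_\xi[\Delta]\dd\nu_\ell^{\,d}\dd\ell .
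\]
Laplace expansion and Hadamard's inequality give $\Delta\le\sum_{|J|=q}|\det(a_i)_{i\in J}|\prod_{j\notin J}\sigma_j$. So the inner integral is at most $\binom dq\Omega K^m$.

(ii) Let $M=\lfloor L/4\rfloor\ge d+1$. If $G\le L/2$, then $(1-G/L)^M\ge e^{-2MG/L}\ge e^{-G/2}$. Moreover $G(\ell)+G(-\ell)=L$. Hence, for every even function $\Psi\ge0$ and every $j\le d$,
\begin{equation}\label{eq:void}
\binom MjL^{-j}\int\Psi\,(1-G/L)^{M-j}\dd\ell\ge c\int_{\{G\le L/2\}}\Psi e^{-G/2}\dd\ell\ge\frac c2\int\Psi e^{-G/2}\dd\ell .
\end{equation}
By Lemmas~\ref{lem:angles} and \ref{lem:coarea},
\[
2\,\E[f_{s-1}(\HH')]\ge\binom MdL^{-d}\,|\Sp^{n-1}|\int(1-G/L)^{M-d}\int\E_\xi[\Delta A(I)]\dd\nu_\ell^{\,d}\dd\ell .
\]
Lemma~\ref{lem:balanced} and \eqref{eq:void} then give
\begin{equation}\label{eq:one}
\int\Omega\,(R^2/K)^me^{-G/2}\dd\ell\le C\,\E[f_{s-1}(\HH')].
\end{equation}

Next fix $u$, and let $\HH''$ be the image of $\HH'$ under $(y,w)\mapsto(\ip uy,w)$. The projected points are almost surely in general position. So $\HH''$ is a simplicial $q$-polytope, and $f_{s-1}(\HH'')\le f_{s-1}(\HH')$. Given $a_1,\dots,a_q$, the solution $\ell$ of the equations $\ip\ell{a_i}=\ip u{U_i}$, $i\le q$, has density $|\det(a_1,\dots,a_q)|\prod_i\phi(t_i)$. These $q$ points span a facet of $\HH''$ if all other points satisfy \eqref{eq:halfspace}. Thus
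\[
\E[f_{q-1}(\HH'')]\ge\binom MqL^{-q}\int\Omega\,(1-G/L)^{M-q}\dd\ell .
\]
By \eqref{eq:void}, and by \eqref{eq:DS} with $j=q$,
\begin{equation}\label{eq:two}
\int\Omega\,e^{-G/2}\dd\ell\le C\,\E[f_{s-1}(\HH')].
\end{equation}
Insert \eqref{eq:one} and \eqref{eq:two} into Lemma~\ref{lem:slide}.
\end{proof}

\section{Proofs for the three kinds of symmetry}

\subsection{Spherical symmetry}

\begin{proof}[Proof of Theorem \ref{thm:spherical}]
The distributions are non-degenerate, so $\HH_N$ is almost surely simplicial. Each facet has $d$ vertices and each vertex lies in at least $d$ facets. Hence $V_N\le F_N$.

For the other inequality, condition on the numbers $a_i=1/|X_i|$. Here $q=s=1$ and $m=d-1$. Fix a $d$-set $I$ and a pair $(u,\ell)$ with $|t_i|<1$ for all $i\in I$. Number $I$ so that $\sigma_1/a_1$ is the smallest of the ratios $\sigma_i/a_i$, and take $\tau=J=\{1\}$ in Lemma~\ref{lem:basis}. The sign condition is empty, and $\hat\sigma_j=\sigma_j+a_j\sigma_1/a_1\le2\sigma_j$. Using $\E_\xi[\Delta^2]\ge\E_\xi[\Delta]\,\E_\xi[\Delta^2]^{1/2}$ and \eqref{eq:second}, we get
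\[
\E_\xi[\Delta A(I)]\ge\frac{\E_\xi[\Delta^2]}{2^m\,m!\,\omega_m\,a_1\prod_{j>1}\sigma_j}\ge\frac{\E_\xi[\Delta]}{2^m\omega_m\sqrt{m!\,m^m}} .
\]
By Lemma~\ref{lem:coarea}, the expectations of $\sum_{I\text{ facet}}A(I)$ and of $F_N$ are obtained by integrating $\E_\xi[\Delta A(I)]$ and $\E_\xi[\Delta]$ against the same non-negative weights. Lemma~\ref{lem:angles} now gives
\[
\E[F_N]\le2^{m+1}\omega_m\sqrt{m!\,m^m}\;\E[V_N].
\]
Finally, Stirling's bounds $\omega_m\le(2\pi e/m)^{m/2}/\sqrt{\pi m}$ and $m!\le e\sqrt m\,(m/e)^m$ imply $\omega_m\sqrt{m!\,m^m}\le(2\pi m)^{m/2}$.
\end{proof}

\subsection{Symmetry about an axis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $S_N\le2^N$, we may assume $N\ge4(d+1)$. Suppose first that the distributions are non-degenerate, so that $\HH_N$ is simplicial and $S_N\le2^dF_N$. If $n\ge3$, Theorem~\ref{thm:integral} gives $\E[F_N]\le C\,\E[f_{s-1}(\HH')]\le CN^s$. This proves both claims.

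If $n=2$, then $s=\lfloor d/2\rfloor$, and \eqref{eq:DS} with $j=d$ gives \eqref{eq:main}. For \eqref{eq:sensitive}, put $M=\lfloor N/4\rfloor$. A facet of $\HH_N$ whose vertices are among the first $M$ points is also a facet of $\HH_M$. Hence $\E[F_N]\le\binom Nd\binom Md^{-1}\E[F_M]$, and we apply \eqref{eq:DS} to $\HH_M$.

For general distributions, replace $X_i$ by $X_i+\delta g_i$, where the $g_i$ are independent standard Gaussian vectors. The new distributions are $k$-axial and non-degenerate. The number of faces of a polytope is lower semicontinuous in the Hausdorff metric \cite[Section~5.3]{grunbaum}. (If $\HH_N$ is not full-dimensional, first project onto its affine hull, which does not increase the number of faces.) Fatou's lemma as $\delta\to0$ gives \eqref{eq:main}.

It remains to prove the extension stated after the theorem, for which we may assume $n\ge3$. Suppose that the distribution of $X_i$ lies between $\mu_i$ and $B\mu_i$. Gaussian smoothing preserves this relation. With $\mu=\sum_i\mu_i$, whose mass $L$ lies in $[N/B,N]$, the proof of Theorem~\ref{thm:integral}(i) gives $\E[F_N]\le CB^d\,\mathcal I(\mu)$. If $L\ge4(d+1)$, we apply Theorem~\ref{thm:integral}(ii). Otherwise $S_N\le CN^d\le CB^d$.
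\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:voronoi}(i)]
The lifted points $(X_i,|X_i|^2)\in\R^{d+1}$ are independent and $(k+1)$-axial. The sample points nearest to $z\in\R^d$ are those that minimize $|X_i|^2-2\ip z{X_i}$, which is a linear function of the lifted point. So different sets of nearest points give different faces of the lifted hull. Theorem~\ref{thm:main} bounds the expected number of these faces by $CN^{1+\lfloor(k+1)/2\rfloor}$.
\end{proof}

\subsection{Arbitrary compact groups}

\begin{lemma}\label{lem:tube}
Let $\mathcal M\subset\Sp^{d-1}$ be a $\Gamma$-invariant compact smooth submanifold without boundary, of dimension $b\ge1$. If $b\le d-2$, some $\Gamma$-invariant distribution has $\E[\Vor_N]/N\to\infty$. If $b\le d-3$, some $\Gamma$-invariant distribution has $\E[f_1(\HH_N)]/N\to\infty$.
\end{lemma}

\begin{proof}
By the tubular neighbourhood theorem there is $\delta>0$ with the following property. For $o\in\mathcal M$, a unit normal $v$ to $\mathcal M$ at $o$, and $0\le\rho\le4\delta$, the unique point of $\mathcal M$ nearest to $o+\rho v$ is $o$. Put mass $\frac12$ uniformly on $\mathcal M$, and mass $\frac12$ uniformly on the set of points whose distance from $\mathcal M$ lies in $[2\delta,3\delta]$. This distribution is $\Gamma$-invariant and has no atoms. Let $\Sigma$ be its support.

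Consider the Voronoi cell of $o\in\mathcal M$ with respect to $\Sigma$. Each of its points has the form $o+\rho v$ with $v$ a unit normal. If $\rho\le\delta$, the open ball of radius $\rho$ about this point misses $\Sigma$. If $\rho>\delta$, that ball contains $o+2\delta v\in\Sigma$. So the cell is a round disc of dimension $d-b\ge2$.

Given $X_1=o$, the infinite sample is almost surely dense in $\Sigma$. The cells of $X_1$ among $X_1,\dots,X_N$ then decrease to this disc. They are eventually polytopes, and they converge in the Hausdorff metric. A limit of polytopes with a bounded number of facets is a polytope, so the number of facets of the cell tends to infinity. By Fatou's lemma, so does its expectation. Each facet belongs to two cells, and exchangeability gives $\E[\Vor_N]/N\to\infty$.

For the second claim, make the same construction inside $\Sp^{d-1}$, with geodesic distance and with $o\cos\rho+v\sin\rho$ in place of $o+\rho v$. The limiting cell is now a geodesic disc of dimension $d-1-b\ge2$. Central projection onto the tangent hyperplane at $o$ turns it into a round disc, so the number of facets of the cell again tends to infinity. The spherical Voronoi cell of $X_1$ spans the normal cone of $\HH_N$ at $X_1$, and its facets correspond to the edges of $\HH_N$ at $X_1$. Hence $\E[f_1(\HH_N)]/N\to\infty$.
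\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:groups} and Theorem \ref{thm:voronoi}(ii)]
If a compact group of orthogonal maps is transitive on a sphere, the uniform distribution is its only invariant distribution on that sphere. If the unit sphere of a hyperplane is an orbit of $\Gamma^0$, then $\Gamma^0$, being connected, fixes the normal line pointwise. So in the positive cases of the two theorems every $\Gamma$-invariant distribution is $0$-axial or, in the hyperplane case, $1$-axial. The linear bounds follow from Theorems~\ref{thm:main} and \ref{thm:voronoi}(i).

In the other cases we find a manifold $\mathcal M$ for Lemma~\ref{lem:tube}. If $\Gamma$ is finite, take a small circle in $\Sp^{d-1}$ near a point with trivial stabilizer, and let $\mathcal M$ be the disjoint union of its images.

If $\Gamma$ is infinite, some unit vector $o$ has an orbit of dimension $b\ge1$. An orbit of dimension $d-1$ is open and closed in $\Sp^{d-1}$, which would make $\Gamma^0$ transitive. So $b\le d-2$, and this proves Theorem~\ref{thm:voronoi}(ii). It also proves Theorem~\ref{thm:groups}(ii) unless $b=d-2$.

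For $b=d-2$ we use the classical focal point argument. Let $\mathfrak g$ be the Lie algebra of $\Gamma$, which consists of skew-symmetric matrices. Let $v\perp o$ be a unit normal to the orbit at $o$, so that $E=\mathfrak g\,o$ equals $\{o,v\}^\perp$. For $\eta,\zeta\in\mathfrak g$ we have $\eta v\in E$ and
\[
\ip{\eta v}{\zeta o}-\ip{\zeta v}{\eta o}=-\ip v{[\eta,\zeta]o}=0 .
\]
Hence $\eta o\mapsto\eta v$ is a well-defined symmetric operator $W$ on $E$. It has a real eigenvalue, so $\cos\rho\,\mathrm{Id}+\sin\rho\,W$ is singular for some $\rho$. The image of this operator is the tangent space to the orbit of $e=o\cos\rho+v\sin\rho$. That orbit therefore has dimension at most $d-3$.

If its dimension were zero, $\Gamma^0$ would fix $e$. The orbit $\Gamma^0o$ would then be open and closed in the $(d-2)$-sphere $\{x\in\Sp^{d-1}:\ip xe=\ip oe\}$, and so equal to it. By linearity, the unit sphere of $e^\perp$ would be an orbit of $\Gamma^0$, which is excluded. Thus $\mathcal M=\Gamma e$ has dimension between $1$ and $d-3$, and Lemma~\ref{lem:tube} applies.
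\end{proof}

\end{document}
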